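\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,portrait]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\Te}{\Theta}
\newcommand{\te}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\hte}{\widehat{\theta}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HD}{\textup{\textbf{(D)}}}
\newcommand{\HE}{\textup{\textbf{(E$_d$)}}}

\title{\textsf{On the concavity needed for the strong consistency\\
of maximum likelihood estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In compact convex identifiable models with positive densities that are
  continuous and concave in the parameter, asymptotic maximum likelihood
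  estimators are strongly consistent without any integrability assumption. We
  determine what remains true when only an increasing transform $\phi$ of the
  density is concave. On a convex body of $\dR^d$ with $d\geq2$, consistency
  holds in all such models if and only if $\phi^{-1}$ is doubling. For every
  $d\geq1$, a second explicit condition separates consistency at almost every
  parameter from possible failure at every parameter. For $s$-concave models,
  the two conditions read $s>0$ and $s\geq-1/d$. When $d\geq2$, even a concave
  quadratic log-likelihood can fail on a set of Hausdorff dimension $d$.
\end{abstract}

\section{Introduction}

Wald \cite{wald} proved the strong consistency of maximum likelihood
estimators under topological assumptions and a local integrability condition.
Examples of Bahadur \cite{bahadur} and Ferguson \cite{ferguson} show that this
last condition cannot simply be omitted. Wang \cite{wang} weakened it by
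comparing each wrong parameter with a suitable point near the true one.
Pfanzagl \cite{pfanzagl} then showed that no integrability is needed when the
density is concave in the parameter, as it is for mixtures. Chafa\"\i{} and
Concordet \cite{cc} isolated the mechanism, a map $a^*$ which moves the
parameter towards its true value, and recovered the Pfanzagl--Wang theorem as
their Corollary 2.4.

Concavity of the \emph{logarithm} of the density is a weaker and more familiar
property. In finite dimension it also gives consistency at interior points,
but the classical argument requires finite expected log-likelihood ratios, see
Haberman \cite{haberman}. Is this requirement superfluous too? More generally,
for which transforms of the density is concavity enough?

We answer these questions for every continuous strictly increasing transform
and every finite dimension. In dimension at least two there are exactly three
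regimes: consistency holds everywhere, or it holds almost everywhere but may
fail at any prescribed point, or it may fail everywhere. The logarithm belongs
to the second regime. In dimension one the second regime disappears.

The sufficiency of the doubling condition is a short extension of the argument
of \cite{wang,pfanzagl,cc}. The contributions of this article are its
necessity, the second threshold, and the results on exceptional sets. As in
\cite{bahadur,ferguson}, our counterexamples let one rare observation outweigh
all the others. The difficulty is to achieve this under a concavity constraint
and with densities of total mass one. The closest phenomenon we know concerns
dependent data. In Gaussian regression with feedback, least squares estimates
converge at almost every parameter \cite{sternby,rs}, and the exceptional set
can be nonempty \cite{ntr}. Our observations are i.i.d. Transforms of concave
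functions also appear in shape constrained density estimation \cite{sw,dw},
where concavity is in the observation rather than in the parameter.

Let $\phi:(0,\infty)\to\dR$ be continuous and strictly increasing. Its range
is an open interval $I$. We write $h:=\phi^{-1}$ and $\psi:=\log h$. Let $\Te$
be a compact convex metrizable subset of a Hausdorff topological vector space.
A \emph{$\phi$-concave model} on $\Te$ is a family of positive probability
densities $(f_\te)_{\te\in\Te}$, with respect to some $\sigma$-finite measure
$Q$, such that
\begin{itemize}
\item for every $x$, the map $\te\mapsto\phi(f_\te(x))$ is continuous and
  concave;
\item the laws $P_\te:=f_\te Q$ are pairwise distinct.
\end{itemize}
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P^*:=P_{\te^*}$. Set
$m_\te:=\log f_\te$ and $M_n(\te):=n^{-1}\sum_{i\leq n}m_\te(X_i)$. Following
\cite{pfanzagl,cc}, estimators $(\hte_n)$ are \emph{asymptotic maximum
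  likelihood estimators} when
$$
\sup_\Te M_n-M_n(\hte_n)\longrightarrow0\quad\text{a.s.}
$$
This includes the exact maximizers, which exist and can be chosen measurably.
We call $\te^*$ \emph{good} if every such sequence converges a.s.\ to $\te^*$,
and \emph{bad} if every such sequence a.s.\ fails to converge to $\te^*$. A
\emph{convex body} is a compact convex subset of $\dR^d$ with nonempty
interior.

\begin{xpl}[Power transforms]
  Let $\phi_s(u):=u^s/s$ for $s\neq0$ and $\phi_0:=\log$. A $\phi_s$-concave
  model is called \emph{$s$-concave}. The class grows as $s$ decreases. The
  Pfanzagl--Wang theorem is the case $s=1$, and $s=0$ means that the
  log-likelihood is concave.
\end{xpl}

\begin{xpl}[Quadratic log-likelihoods]
  A $0$-concave model on a convex body is called \emph{quadratic} when
  $$
  m_\te(x)=c(x)+\langle\te,T(x)\rangle-\langle\te,S(x)\te\rangle
  $$
  with $S(x)$ positive semidefinite. It is then a finite dimensional curved
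  exponential family, and maximizing $M_n$ is a convex quadratic problem.
\end{xpl}

\section{Main results and Corollaries}

For $a<b$ in $I$, let
$$
A_d(a,b):=d\int_0^1 h\bigl(b-r(b-a)\bigr)\,r^{d-1}\,dr .
$$
This is the mean of $z\mapsto h(b-(b-a)|z|)$ over the unit ball of $\dR^d$. We
consider two conditions on $\phi$.
\begin{description}
\item[\quad\HD] The number $\alpha:=\inf I$ is finite, and there is a constant
  $C$ such that $h(v)\leq C\,h\bigl((\alpha+v)/2\bigr)$ for all $v\in I$.
\item[\quad\HE] There is a constant $C$ such that
  $h(a)\log\bigl(h(b)/h(a)\bigr)\leq C\,A_d(a,b)$ for all $a<b$ in $I$.
\end{description}
If $\phi(0+)=0$, then \HD{} is the doubling condition $h(2v)\leq Ch(v)$.

\begin{thm}\label{th:all}
  \begin{enumerate}
  \item[(i)] If \HD{} holds, then every parameter of every $\phi$-concave
    model is good. Here $\Te$ may be infinite dimensional.
  \item[(ii)] Suppose that \HD{} fails. Let $\Te$ be a convex body of $\dR^d$
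    with $d\geq2$, and let $\te^*\neq\te^\dagger$ be any two of its points.
    There is a $\phi$-concave model on $\Te$, with countable sample space, in
    which every sequence of asymptotic maximum likelihood estimators converges
    a.s.\ to $\te^\dagger$ when the true parameter is $\te^*$.
  \end{enumerate}
\end{thm}

We say that a finite Borel measure $\mu$ on $\Te\subset\dR^d$ satisfies the
\emph{tube condition} if, for some constant $c$, the $w$-neighborhood of any
line has measure at most $cw^{d-1}$ for all $w>0$. Lebesgue measure on $\Te$
satisfies it. When $d=1$, so does every Dirac mass.

\begin{thm}\label{th:ae}
  Let $\Te$ be a convex body of $\dR^d$, $d\geq1$.
  \begin{enumerate}
  \item[(i)] If \HE{} holds, then in every $\phi$-concave model on $\Te$,
    $\mu$-almost every parameter is good, for each $\mu$ satisfying the tube
    condition. In particular, Lebesgue-almost every parameter is good, and all
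    parameters are good when $d=1$.
  \item[(ii)] If \HE{} fails, there is a $\phi$-concave model on $\Te$ in
    which every parameter is bad.
  \end{enumerate}
\end{thm}

Both Theorems are proved in Section \ref{se:proofs}.

\begin{cor}[The power scale]\label{co:power}
  For $s$-concave models on a convex body of $\dR^d$, the situation is as
  follows.
  \begin{center}
    \begin{tabular}{c|c|c}
      & $d=1$ & $d\geq2$\\ \hline
      $s>0$ & all parameters are good & all parameters are good\\
      $-1/d\leq s\leq0$ & all parameters are good
        & almost all are good, any one can be bad\\
      $s<-1/d$ & all can be bad at once & all can be bad at once
    \end{tabular}
  \end{center}
\end{cor}

\begin{proof}
  Condition \HD{} holds for $s>0$, and fails for $s\leq0$ since then
  $\alpha=-\infty$. Put $L:=\log(h(b)/h(a))$. If $s\geq0$, then $h$ is
  log-concave, so that $h(b-r(b-a))\geq h(a)e^{(1-r)L}\geq h(a)(1-r)L$. This
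  gives \HE. If $s=-1/q<0$, put $\eps:=b/a\in(0,1)$. Then $L=q\log(1/\eps)$
  and
  $$
  \frac{A_d(a,b)}{h(a)}=d\int_0^1\frac{r^{d-1}\,dr}{(\eps+r(1-\eps))^{q}} .
  $$
  For $q<d$ this is at most $d/(d-q)$, and \HE{} fails as $\eps\to0$. For
  $q\geq d$ it is at least
  $d\int_\eps^1(2r)^{-d}r^{d-1}dr=d2^{-d}\log(1/\eps)$, and \HE{} holds.
\end{proof}

\begin{rem}[The map $a^*$]
  The negative statements concern the estimators themselves, so no other
  choice of $a^*$ and no other method can get past them. On the other hand,
  the proof of Theorem \ref{th:ae}(i) shows that the constant map
  $a^*\equiv\te^*$ works at almost every $\te^*$. For concave models on a
  convex body, the contraction used in \cite{cc} is therefore needed only on a
  Lebesgue null set.
\end{rem}

\begin{rem}[The critical exponent]
  The value $-1/d$ is the one that appears in Borell's theory of convex
  measures \cite{borell}. For $\phi=\log$ and Lebesgue measure, Lemma
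  \ref{le:radial} below follows from the known comparison between the entropy
  and the maximum of a log-concave density, see \cite{bm}. The Lemma is a
  version away from the diagonal, which covers the endpoint $s=-1/d$ and
  singular measures.
\end{rem}

\section{Quadratic models and exceptional sets}

When the log-likelihood is concave, the bad parameters form a Lebesgue null
set. This set can nevertheless be large. Below, \emph{capacity} means the Riesz
capacity for the kernel $|x-y|^{1-d}$.

\begin{thm}\label{th:size}
  Let $\Te$ be a convex body of $\dR^d$, $d\geq2$. Consider the following
  property of a set $F\subset\Te$: there is a quadratic model on $\Te$, with
  countable sample space, such that for every $\te^*\in F$ all sequences of
  asymptotic maximum likelihood estimators satisfy
  $\dist(\hte_n,\partial\Te)\to0$ a.s.
  \begin{enumerate}
  \item[(i)] Every countable union of compact subsets of $\Te$ of zero
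    capacity has this property.
  \item[(ii)] Some compact subset of the interior of $\Te$, of Hausdorff
    dimension $d$, has this property.
  \end{enumerate}
\end{thm}

The proof is given at the end of Section \ref{se:proofs}. It follows that
$d-1$ is exactly the dimension below which every compact set in the interior
of $\Te$ can be exceptional.

\begin{cor}[Critical dimension]
  Let $\Te$ be a convex body of $\dR^d$, $d\geq2$. Every compact subset of its
  interior with finite $(d-1)$-dimensional Hausdorff measure consists of bad
  parameters in some quadratic model. In contrast, some compact subset of its
  interior, of Hausdorff dimension $d-1$, contains good parameters in every
  $0$-concave model.
\end{cor}

\begin{proof}
  A compact set of finite $(d-1)$-dimensional measure has zero capacity
  \cite[Theorem 8.7]{mattila}, so Theorem \ref{th:size}(i) applies. Shmerkin
  and Suomala \cite[proofs of Theorems 1.1 and 1.2]{ss} construct a compact
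  set of dimension $d-1$ carrying a probability measure with the tube
  condition. Rescale it into the interior of $\Te$ and apply Theorem
  \ref{th:ae}(i).
\end{proof}

\begin{rem}[Scope]
  At a bad interior point $\te^*$ of a $0$-concave model, some
  Kullback--Leibler divergence $P^*(m_{\te^*}-m_\te)$ is infinite. Otherwise
  the classical convexity argument \cite{haberman} would give consistency.
  Thus the moment assumption in that argument cannot be removed when $d\geq2$,
  whereas the Pfanzagl--Wang theorem needs none. We do not obtain an exact
  geometric description of the possible exceptional sets.
\end{rem}

\section{Proof of main results}\label{se:proofs}

The first Lemma is \cite[Theorem 2.1]{cc}, with a map $a^*$ that may be chosen
separately for each wrong parameter. The argument is theirs, after
\cite{wang,pfanzagl}.

\begin{lem}[Local comparison]\label{le:local}
  Suppose that for each $\te\neq\te^*$ there are a continuous map
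  $a^*:\Te\to\Te$ and a neighborhood $V$ of $\te$ such that
  $\sup_{t\in V}(m_t-m_{a^*(t)})$ has $P^*$-integrable positive part and
  $P^*(m_\te-m_{a^*(\te)})<0$. Then $\te^*$ is good.
\end{lem}

\begin{proof}
  Let $Y_V:=\sup_{t\in V}(m_t-m_{a^*(t)})$. By continuity and monotone
  convergence, we may shrink $V$ to an open neighborhood with $P^*Y_V<0$. We
  have
  $$
  \sup_VM_n-\sup_\Te M_n\leq\frac1n\sum_{i\leq n}Y_V(X_i).
  $$
  By the law of large numbers, a.s.\ $\hte_n\notin V$ for large $n$. Finitely
  many such sets cover the complement of any open neighborhood of $\te^*$, and
  $\te^*$ has a countable base of neighborhoods.
\end{proof}

In the remaining Lemmas, $\Te$ is a convex body of $\dR^d$ with diameter
$\Delta$. A \emph{shape} is a continuous function $\ell:\Te\to(0,\infty)$ such
that $\phi\circ\ell$ is concave. Its \emph{oscillation} is
$\log(\max\ell/\min\ell)$. When $\phi=\log$, a shape is \emph{quadratic} if
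its logarithm is a polynomial of degree at most two.

A \emph{family} is a measurable collection of shapes $(\ell_x)$ indexed by a
$\sigma$-finite measure space, with measure $Q$. Its \emph{mass} is the
function $\te\mapsto\int\ell_x(\te)\,Q(dx)$. We \emph{weight} a family by
multiplying $Q$ by a constant, and we \emph{join} families by taking the
disjoint union of their index spaces. Neither operation changes the shapes. A
family of mass identically one defines densities $f_\te(x):=\ell_x(\te)$,
which form a $\phi$-concave model provided their laws are distinct.

\begin{lem}[Radial inequality]\label{le:radial}
  Assume \HE. Let $\mu$ satisfy the tube condition, and let $B,V$ be disjoint
  nonempty compact subsets of $\Te$. There is a constant $C'$ such that, for
  every shape $\ell$,
  $$
  \int_B\ell(\te)\log^+\frac{\max_V\ell}{\ell(\te)}\,\mu(d\te)
  \leq C'\int_\Te\ell(\te)\,d\te .
  $$
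\end{lem}

\begin{proof}
  Let $\delta:=\dist(B,V)$ and let $y$ maximize $\ell$ on $V$. For a unit
  vector $\omega$, put
  $$
  G(\omega):=\int_{\{r>0\,:\,y+r\omega\in\Te\}}\ell(y+r\omega)\,r^{d-1}\,dr .
  $$
  Let $\te=y+R\omega\in B$, with $R>0$, be such that $\ell(\te)<\ell(y)$. Set
  $a:=\phi(\ell(\te))$ and $b:=\phi(\ell(y))$. Concavity gives
  $\ell(y+rR\omega)\geq h(b-r(b-a))$ for $0\leq r\leq1$. Hence, by \HE,
  $$
  G(\omega)\geq\frac{R^d}{d}A_d(a,b)
  \geq\frac{\delta^d}{dC}\,\ell(\te)\log\frac{\ell(y)}{\ell(\te)} .
  $$
  Let $\nu$ be the image of $\mu|_B$ under $\te\mapsto(\te-y)/|\te-y|$. The
  preimage of a spherical cap of radius $\rho$ lies within distance
  $\Delta\rho$ of a line. By the tube condition, $\nu$ is therefore at most a
  constant times surface measure (counting measure if $d=1$), with a constant
  independent of $y$. Integrate the last display against $\mu$. The result
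  follows because $\int G(\omega)\,d\omega=\int_\Te\ell$.
\end{proof}

The next Lemma finds a scale at which $\psi$ increases substantially but in a
controlled way. The extremal choice in its proof is borrowed from Zalcman's
rescaling lemma \cite{zalcman}.

\begin{lem}[Rescaling]\label{le:rescale}
  Suppose that \HD{} fails. For any $H>0$ and integers $k,N\geq1$, there are
  $b\in I$ and $\eta>0$ such that $b-\max(k,N)\eta\in I$ and
  $$
  \psi(b)-\psi(b-\eta)=H,\qquad \psi(b)-\psi(b-k\eta)\leq2kH .
  $$
\end{lem}

\begin{proof}
  We may assume $N\geq2k$. There is an interval $[a,c]\subset I$ with
  $\psi(c)-\psi((a+c)/2)\geq NH$. If $\alpha=-\infty$, fix $c$ and let
  $a\to-\infty$. Otherwise, use the failure of \HD{} to choose $c$, and take
  $a$ close to $\alpha$.

  Call $[s,t]\subset[a,c]$ a \emph{step} if $\psi(t)-\psi(s)=H$. By
  compactness, some step $[b-\eta,b]$ maximizes $(s-a)/(t-s)$. Let $\lambda$
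  be the maximum. The upper half of $[a,c]$ contains $N$ consecutive steps,
  one of which has length at most $(c-a)/(2N)$. Hence $\lambda\geq N$, and
  $b-N\eta\geq a$ because $b-a=(\lambda+1)\eta$.

  A step $[s,t]\subset[b-k\eta,b]$ has
  $s-a\geq(\lambda+1-k)\eta>\lambda\eta/2$, so its length exceeds $\eta/2$.
  Thus $[b-k\eta,b]$ cannot contain $2k$ consecutive steps.
\end{proof}

\begin{lem}[Completion]\label{le:complete}
  \begin{enumerate}
  \item[(i)] If \HD{} fails, every continuous $R:\Te\to(0,\infty)$ is the mass
    of a countable family, and the corresponding series converges uniformly.
    If $\phi=\log$, the shapes can be chosen quadratic.
  \item[(ii)] If $h$ is not concave, there is $\eps_0>0$ with the following
    property. If $Z$ is a $C^2$ function on $\dR^d$ whose partial derivatives
    of orders $0,1,2$ are bounded by $\eps_0$ in absolute value, then $1-Z$ is
    the mass of a family whose shapes have uniformly bounded oscillations. For
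    each $i\leq d$, this family has a subfamily whose mass is a strictly
    increasing function of the coordinate $\te_i$.
  \end{enumerate}
\end{lem}

\begin{proof}
  (i) Put $\Delta':=\Delta+1$. Take $b,\eta$ from Lemma \ref{le:rescale} with
  $H=N=n$ and $k=1$, and define
  $$
  \gamma_n(z):=h\bigl(\min(b,\;b+\eta-n\eta|z|/\Delta')\bigr)\,
  \mathbf 1_{|z|\leq\Delta'} .
  $$
  This function equals $h(b)$ for $|z|\leq\Delta'/n$, and is at most
  $e^{-n}h(b)$ for $|z|\geq2\Delta'/n$. Hence $\gamma_n/\int\gamma_n$ is an
  approximate identity. Moreover $\gamma_n(\cdot-y)$ is a shape whenever
  $\dist(y,\Te)\leq1$.

  Extend $R$ to a nonnegative continuous function supported within distance
  one of $\Te$. Convolution with this approximate identity, followed by a
  Riemann sum, approximates $R$ uniformly on $\Te$ by the mass of a finite
  family. Applied to $3R/4$, this gives a finite family with mass $Z$ such that
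  $R/2<Z<R$. Repeat with $R-Z$, and so on. For $\phi=\log$, use Gaussian
  kernels in place of $\gamma_n$.

  (ii) Since $h$ is not concave, there is a smooth compactly supported
  probability density $\rho$ such that $\tilde h:=h*\rho$ is defined near some
  point $b$ and $\tilde h''(b)>0$. As $\tilde h$ is increasing,
  $\tilde h'(b)>0$ too. If $g$ is continuous and concave on $\Te$ with values
  near $b$, then $\tilde h\circ g$ is the mass of the family $(h(g-v))_v$ with
  measure $\rho(v)\,dv$. The oscillations in this family are uniformly
  bounded.

  Fix $\kappa>0$ so small that $S(\te):=\sum_i\tilde h(b+\kappa\te_i)$ is
  defined and has positive definite Hessian on $\Te$. For small $c>0$, set
  $$
  g:=\tilde h^{-1}\bigl(\tilde h(b)\,(1-cS-Z)\bigr).
  $$
  When $Z=0$, the Hessian of $g$ is
  $-c\,(\tilde h(b)/\tilde h'(b))\nabla^2S+O(c^2)$, uniformly on $\Te$. Fix
  $c$ so that it is negative definite. It remains so for every $Z$ that is
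  small enough in $C^2$. The identity
  $$
  1-Z=\frac{\tilde h\circ g}{\tilde h(b)}+c\sum_i\tilde h(b+\kappa\te_i)
  $$
  then gives the required family.
\end{proof}

Let $K\subset\Te$ be closed. A shape $\ell$ is
\emph{$(K,\delta,H)$-misleading} if $\ell(\te)\leq e^{-H}\max_\Te\ell$ whenever
$\dist(\te,K)\geq\delta$. A set $F\subset\Te$ is \emph{attracted by $K$} if,
for all $\delta,H,\eps>0$, there is a finite family of such shapes whose mass
is less than $1$ on $\Te$ and greater than $1-\eps$ on $F$.

\begin{lem}[Attraction]\label{le:attract}
  Suppose that \HD{} fails, and let $F_1\subset F_2\subset\cdots$ be attracted
  by $K$. There is a $\phi$-concave model with countable sample space such
  that, for every $\te^*\in\bigcup_jF_j$, all sequences of asymptotic maximum
  likelihood estimators satisfy $\dist(\hte_n,K)\to0$ a.s. If $\phi=\log$ and
  the misleading shapes are quadratic, the model can be chosen quadratic.
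\end{lem}

\begin{proof}
  We construct countable families $\mathcal E_j$ of mass one. For
  $\mathcal E_1$, take the $d$ shapes $h(b+\kappa\te_i)$, with $b\in I$ and
  $\kappa>0$ small. Give them small weights and complete the mass to one by
  Lemma \ref{le:complete}(i). The probabilities of these $d$ outcomes
  determine $\te$.

  Suppose that $\mathcal E_1,\ldots,\mathcal E_{j-1}$ are constructed. Their
  series converge uniformly. So there is $W_j$ such that, in each of them and
  for every $\te$, the shapes with oscillation above $W_j$ have probability at
  most $j^{-3}$. Put $H_j:=j^3(W_j+1)$. Take a finite family of
  $(K,1/j,H_j)$-misleading shapes with mass less than $1$ on $\Te$ and greater
  than $1-1/j$ on $F_j$. Complete it into $\mathcal E_j$ by Lemma
  \ref{le:complete}(i).

  Join the families $\mathcal E_j$ with weights $1/(j(j+1))$. This is a
  $\phi$-concave model. An observation from $\mathcal E_j$ is said to have
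  \emph{level} $j$. The level is at least $j$ with probability $1/j$, whatever
  the parameter. Let $\tau_j$ be the time of the first observation of level at
  least $j$. Then $\mathbb E\tau_{j+1}=j+1$. For any set $A$ of outcomes of
  level at most $j$, the expected number of observations in $A$ before time
  $\tau_{j+1}$ is $(j+1)P^*(A)$. If $\te^*\in F_j$ and $j\geq2$, each of the
  following events therefore has probability $O(j^{-2})$:
  \begin{itemize}
  \item $\tau_{j+1}>j^3$;
  \item an observation before $\tau_{j+1}$ has level $j$ and is not
    $(K,1/j,H_j)$-misleading;
  \item an observation before $\tau_{j+1}$ has level below $j$ and oscillation
    above $W_j$;
  \item two observations before $\tau_{j+1}$ have level $j$ (the probability
    is $(j+1)^{-2}$).
  \end{itemize}
  By the Borel--Cantelli lemma, a.s.\ only finitely many of them occur.

  Let $j=j(n)$ be the highest level among $X_1,\ldots,X_n$. It tends to
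  infinity a.s., and $n<\tau_{j+1}$. For large $n$, we thus have $n\leq j^3$,
  one observation is $(K,1/j,H_j)$-misleading, and all the others have
  oscillation at most $W_j$. Comparing with the maximizer of the misleading
  shape gives
  $$
  \sup_\Te M_n-M_n(\te)\geq\frac{H_j}{n}-W_j\geq1
  \quad\text{whenever }\dist(\te,K)\geq1/j .
  $$
  Hence $\dist(\hte_n,K)<1/j(n)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
  (i) Let $a_k(t):=\te^*+2^{-k}(t-\te^*)$. By concavity,
  $\phi(f_{a_k(t)})\geq\alpha+2^{-k}(\phi(f_t)-\alpha)$. Iterating \HD{} gives
  $m_t-m_{a_k(t)}\leq k\log C$ for all $t\in\Te$. Concavity also gives
  $f_{a_k(\te)}\geq\min(f_\te,f_{\te^*})$, so that
  $m_\te-m_{a_k(\te)}\leq f_\te/f_{\te^*}$. This bound is $P^*$-integrable.
  For $\te\neq\te^*$, Fatou's lemma and Jensen's inequality yield
  $$
  \limsup_{k\to\infty}P^*(m_\te-m_{a_k(\te)})\leq P^*(m_\te-m_{\te^*})<0 .
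  $$
  Lemma \ref{le:local} applies with $V=\Te$ and $a^*=a_k$, for some $k$
  depending on $\te$.

  (ii) By Lemma \ref{le:attract}, it suffices to show that $\{\te^*\}$ is
  attracted by $\{\te^\dagger\}$. Fix $H,\eps>0$ and
  $0<\delta<|\te^*-\te^\dagger|$. Choose an integer $k\geq2\Delta/\delta$, and
  then an integer $r$ with $r/(r+e^{2kH})>1-\eps$. Since $d\geq2$, there are
  points $y_1,\ldots,y_r\in\Te$ within $\delta/2$ of $\te^\dagger$ such that
  the lines $\Gamma_i$ through $\te^*$ and $y_i$ are distinct. Consider the
  concave functions
  $$
  u_i(\te):=-\frac{|\te-y_i|+\kappa\dist(\te,\Gamma_i)}{|\te^*-y_i|} .
  $$
  They satisfy $u_i\leq0=u_i(y_i)$ and $u_i(\te^*)=-1$. If $u_i(\te)>-1$, then
  $\kappa\dist(\te,\Gamma_i)<|\te-\te^*|$. We can therefore fix $\kappa$ so
  large that the sets $\{u_i>-1\}$ are pairwise disjoint.

  Apply Lemma \ref{le:rescale} with $N\geq k\max_i\max_\Te|u_i|$. Then
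  $\ell_i:=h(b+k\eta u_i)$ is a shape. If $|\te-\te^\dagger|\geq\delta$, we
  have $u_i(\te)\leq-\delta/(2\Delta)\leq-1/k$, and so
  $\ell_i(\te)\leq h(b-\eta)=e^{-H}\ell_i(y_i)$. Thus $\ell_i$ is
  $(\{\te^\dagger\},\delta,H)$-misleading. With $c:=h(b-k\eta)$, disjointness
  gives
  $$
  \sum_i\ell_i(\te^*)=rc,\qquad
  \sum_i\ell_i\leq(r-1)c+h(b)<(r+e^{2kH})c\quad\text{on }\Te .
  $$
  Giving each $\ell_i$ the weight $1/((r+e^{2kH})c)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ae}]
  (i) Apply Lemma \ref{le:radial} to $\ell(\te)=f_\te(x)$ and integrate against
  $Q(dx)$. This gives
  $$
  \int_BP_\te\Bigl[\bigl(\max_{t\in V}m_t-m_\te\bigr)^+\Bigr]\,\mu(d\te)
  \leq C'\operatorname{vol}(\Te)<\infty .
  $$
  Let $B$ and $V$ range over disjoint intersections of $\Te$ with closed balls
  of rational center and radius. There are countably many such pairs. Hence,
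  for $\mu$-almost every $\te^*$, each $\te\neq\te^*$ has a neighborhood $V$
  such that $(\max_Vm-m_{\te^*})^+$ is $P^*$-integrable. Lemma \ref{le:local}
  applies with $a^*\equiv\te^*$.

  (ii) First, $h$ is not concave. Indeed, concavity would give
  $A_d(a,b)\geq h(b)/(d+1)$, and hence \HE. Let $\eps_0$ be as in Lemma
  \ref{le:complete}(ii).

  For $a<b$ in $I$, write $A:=A_d(a,b)$, $q:=h(a)/A\leq1$ and
  $L:=\log(h(b)/h(a))$. The failure of \HE{} means that $qL$ can be made
  arbitrarily large. Put
  $$
  \gamma(z):=h\bigl(b-(b-a)|z|/\Delta\bigr)\mathbf 1_{|z|\leq\Delta}.
  $$
  The mean of $\gamma$ over the ball of radius $\Delta$ is $A$. For $y\in\Te$,
  the function $\ell_y:=\gamma(\cdot-y)$ is a shape with oscillation at most
  $L$. Since $\gamma$ is radially decreasing,
  $\ell_y(\te)\leq(\Delta/\delta)^dA$ when $|\te-y|\geq\delta$. If $qL\geq1$,
  then $\log q\geq-\log L\geq-L/2$, and so
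  \begin{equation}\label{eq:gain}
    \log\frac{\ell_y(y)}{\ell_y(\te)}\geq\frac L2-d\log\frac\Delta\delta
    \quad\text{whenever }|\te-y|\geq\delta .
  \end{equation}

  Fix smooth probability densities $\rho_0,\rho_1$ with disjoint supports in
  the interior of $\Te$. The family $(\ell_y)$ with measure $\rho_i(y)\,dy/A$
  has mass $\rho_i*\gamma/A$. This mass is at least $q$ on $\Te$. Its partial
  derivatives of orders $0,1,2$ are bounded on $\dR^d$ by a constant $C_0$ that
  does not depend on $(a,b)$.

  Let $p_1:=\min(1,\eps_0/(2C_0))$. Choose inductively pairs $(a_j,b_j)$, with
  associated numbers $q_j,L_j$, and weights $p_j$ such that
  \begin{equation}\label{eq:choice}
    p_jq_jL_j\geq j^3\Bigl(1+\max_{i<j}L_i\Bigr),\qquad
    p_{j+1}=\frac{p_jq_j}{(j+1)^2},
  \end{equation}
  an empty maximum being zero. In particular $q_jL_j\geq1$. \emph{Level} $j$ is
  the above family for $(a_j,b_j)$ and $\rho_{j\bmod2}$, weighted by $p_j$.
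  Since $C_0\sum_jp_j\leq\eps_0$, Lemma \ref{le:complete}(ii) provides a level
  $0$ which brings the total mass to one. Its oscillations are bounded by some
  $W$, and it makes the laws distinct. We have obtained a $\phi$-concave
  model.

  Fix any $\te^*\in\Te$. Level $j$ has probability at least $p_jq_j$, and the
  higher levels have total probability at most $2C_0p_{j+1}$. Let $\tau_j$ be
  the time of the first observation of level at least $j$. The level of
  $X_{\tau_j}$ exceeds $j$ with probability at most $2C_0j^{-2}$. By Markov's
  inequality, $\tau_j>j^2/(p_jq_j)$ with probability at most $j^{-2}$. Hence,
  a.s.\ for large $j$, the observation $X_{\tau_j}$ has level $j$ and
  $\tau_j\leq j^2/(p_jq_j)$. In particular $\tau_j\to\infty$.

  Some closed neighborhood $U$ of $\te^*$ is at distance $\delta>0$ from the
  support of $\rho_0$ or from that of $\rho_1$. Take $j$ large and of the
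  corresponding parity, and let $\ell_y$ be the shape of $X_{\tau_j}$. By
  \eqref{eq:gain},
  $$
  M_{\tau_j}(y)-\max_UM_{\tau_j}\geq
  \frac{L_j/2-d\log(\Delta/\delta)}{\tau_j}-W-\max_{i<j}L_i .
  $$
  By \eqref{eq:choice}, $L_j/\tau_j\geq j(1+\max_{i<j}L_i)$, so the right hand
  side tends to $+\infty$. Thus $\hte_n\notin U$ infinitely often a.s., and
  $\te^*$ is bad.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
  Fix $\Lambda>0$. Call a continuous function $v:\dR^d\to[0,\infty)$ a
  \emph{ridge} if, for some unit vector $\omega$ and some
  $\lambda\geq\Lambda$,
  $$
  v(\te+t\omega)=e^{\lambda t}v(\te)\qquad(\te\in\dR^d,\ t\in\dR).
  $$
  A ridge is the product of $e^{\lambda\langle\te,\omega\rangle}$ and a
  nonnegative continuous function on $\omega^\perp$. Approximate the latter by
  positive combinations of Gaussian functions. This shows that a ridge is a
  uniform limit on $\Te$ of masses of finite families of quadratic shapes
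  which are themselves ridges.

  These shapes are $(\partial\Te,\delta,\Lambda\delta)$-misleading for every
  $\delta$, since $\te+\delta\omega\in\Te$ when
  $\dist(\te,\partial\Te)\geq\delta$. Consequently, a set $F$ is attracted by
  $\partial\Te$ through quadratic shapes if, for all $\Lambda,\eps>0$, some
  uniform limit $Z$ on $\Te$ of finite sums of ridges satisfies
  \begin{equation}\label{eq:peak}
    Z\leq1+\eps\ \text{ on }\Te,\qquad Z\geq1-\eps\ \text{ on }F .
  \end{equation}
  Indeed, it is enough to approximate $Z$ and multiply by a constant slightly
  below one. Lemma \ref{le:attract} then gives the model.

  (i) Finite unions of compact sets of zero capacity have zero capacity. It
  therefore suffices to prove \eqref{eq:peak} for one such compact set $F$. We
  use the following facts about the kernel $|x-y|^{1-d}$, see \cite[Chapters I
  and II]{landkof}. Each compact set carries an equilibrium measure, whose
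  total mass is its capacity. The potential of this measure is at most $1$
  everywhere, and equals $1$ on the set outside a subset of zero capacity,
  hence Lebesgue-almost everywhere on it. Capacity is continuous along
  decreasing sequences of compact sets.

  Take the equilibrium measure of a small closed neighborhood of $F$ and
  mollify it at a smaller scale. We obtain a continuous function
  $\sigma\geq0$, supported within distance one of $\Te$, with $\int\sigma$ as
  small as we wish. Its potential is at most $1$ everywhere and equals $1$ on
  $F$. For each unit vector $\omega$, the function
  $v_\omega(\te):=\int_\dR e^{\Lambda r}\sigma(\te-r\omega)\,dr$ is a ridge. In
  polar coordinates,
  $$
  Z(\te):=\frac12\int_{S^{d-1}}v_\omega(\te)\,d\omega
  =\int\frac{\cosh(\Lambda|\te-y|)}{|\te-y|^{d-1}}\,\sigma(y)\,dy .
  $$
  Riemann sums in $\omega$ converge to $Z$ uniformly on $\Te$. We have
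  $Z\geq1$ on $F$. Splitting the last integral at $|\te-y|=t$ gives
  $$
  Z\leq\cosh(\Lambda t)+t^{1-d}\cosh\bigl(\Lambda(\Delta+1)\bigr)\int\sigma
  \quad\text{on }\Te .
  $$
  Choosing first $t$ and then $\int\sigma$ small proves \eqref{eq:peak}.

  (ii) We claim that for all $\Lambda,\eps>0$ there is $\rho\in(0,1/4)$ such
  that, for \emph{every} $\eta\in(0,1]$, \eqref{eq:peak} can be achieved for
  the set $\{\te\in\Te:\dist(\te_1/\eta,\dZ)\leq\rho\}$.

  Let $T\geq1$ bound $|\te_2|$ on $\Te$. Let $\chi:\dR\to[0,1]$ be continuous,
  equal to $1$ on $[-2T,2T]$ and supported in $[-3T,3T]$. For $0<w<1/(8T)$,
  define
  $$
  z_w(s,t):=e^{2\Lambda s/w}\chi(s/w-t).
  $$
  For $|t|\leq T$, this function vanishes when $|s|>4Tw$ and is bounded by
  $e^{8\Lambda T}$. For a small $\beta\in(0,T)$ independent of $w$, it lies in
  $[1-\eps,1+\eps/2]$ when $|t|\leq T$ and $|s|\leq\beta w$.

  Choose $k\geq2e^{8\Lambda T}/\eps$ and $w_1>\cdots>w_k$ with
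  $4Tw_{i+1}<\beta w_i$. The ranges $\beta w_i<|s|\leq4Tw_i$ are disjoint. So
  for $|t|\leq T$, the average $z:=k^{-1}\sum_iz_{w_i}$ is at most $1+\eps$.
  It is at least $1-\eps$ when $|s|\leq\rho:=\beta w_k$, and it vanishes when
  $|s|\geq1/2$. Now set
  $$
  Z(\te):=\sum_{n\in\dZ}z(\te_1/\eta-n,\;\te_2).
  $$
  Each function $z_w(\te_1/\eta-n,\te_2)$ is a ridge. Indeed, translation by
  $t(\eta w,1,0,\ldots,0)$ multiplies it by $e^{2\Lambda t}$, and the vector
  $(\eta w,1,0,\ldots,0)$ has norm at most $2$. Only finitely many terms of
  $Z$ are nonzero on $\Te$, and at most one at each point. The claim follows.

  Let $\rho_j$ correspond to $(\Lambda,\eps)=(j,1/j)$. Take a closed cube
  $J\times J'$ in the interior of $\Te$, with $J\subset\dR$. For a sequence
  $\eta_j\in(0,1]$, put
  $$
  E:=\{s\in J:\dist(s/\eta_j,\dZ)\leq\rho_j\text{ for all }j\},\qquad
  F:=E\times J' .
  $$
  By the claim, $F$ satisfies \eqref{eq:peak} for all $\Lambda$ and $\eps$.

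  It remains to choose $(\eta_j)$. The intervals of generation $j$ have length
  $2\rho_j\eta_j$ and are separated by gaps of at least $\eta_j/2$. If
  $(\eta_j)$ decreases fast enough, $J$ contains at least two intervals of the
  first generation, and each interval of generation $j$ contains at least
  $n_{j+1}:=\lfloor\rho_j\eta_j/\eta_{j+1}\rfloor\geq2$ intervals of the next
  one. The standard lower bound for such Cantor sets \cite[Example
  4.6]{falconer} gives
  $$
  \dim_HE\geq\liminf_{j\to\infty}
  \frac{\log(n_2\cdots n_j)}{-\log(n_{j+1}\eta_{j+1}/2)} .
  $$
  The $\rho_j$ were fixed before the $\eta_j$. We can therefore make
  $(\eta_j)$ decrease so fast that $\log n_j$ and the denominator are both
  equivalent to $\log(1/\eta_j)$. Then $\dim_HE=1$ and $\dim_HF=d$.
\end{proof}

\end{document}
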